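# How Rare Are Violations of k-Order Faithfulness?

Claude

*Autonomous unpublished manuscript*

## Abstract

Constraint-based Markov blanket (MB) discovery is usually justified by the fact that unfaithful parameters have measure zero. Lee, Krishnamoorthy and Piatkowski recently replaced faithfulness with a hierarchy of assumptions indexed by an order $k$. Measure zero cannot tell the levels of this hierarchy apart, so we ask what each additional order buys. In discrete and Gaussian models on any directed acyclic or undirected graph, we show that hiding a neighbour from order $k$ is an event of codimension at least $k+1$, and that this bound is attained. Near-violations behave differently. In Gaussian Markov random fields their volume is $O(\varepsilon^{k+1})$. For noisy parity on $m+2$ variables the exponent is only $m/(m-k)$, and the worst case is exactly half of that. Finally, for well-conditioned Gaussian fields and separators of size $l$, the best exponent that holds uniformly in the number of variables is exactly $(k+1)/2^l$.

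## 1 Introduction

MB discovery asks which variables shield a target $Y$ from the rest of a Bayesian network (BN) or Markov random field (MRF). Most methods discard a candidate $X$ once some conditioning set makes it independent of $Y$. The kOMB algorithm of Lee et al. (2026) is more cautious. It keeps $X$ if there is a *witness*: a set of at most $k$ variables given which $X$ and $Y$ stay dependent, whichever $l$ further variables are added to the condition.

Each order multiplies their running-time bound by at least the number of variables. In return, order $k$ handles parity on $k+2$ variables, and in experiments it sometimes helps on faithful distributions too. This leaves open whether higher order protects against cancellations in general. Conceivably, a single coincidence among the parameters could destroy every small witness at once.

We show that this cannot happen, and we measure how often it nearly happens. Table 1 gives the answers when $X$ is adjacent to $Y$ and the blanket has $m>k$ other members.

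| Quantity | Value at order $k$ |
|---|---|
| Codimension of exact violations, worst case | $k+1$ |
| Volume exponent, Gaussian MRFs that admit violations | $k+1$ |
| Volume exponent, Gaussian MRFs, uniformly in the number of variables | $(k+1)/2^l$ |
| Volume exponent, noisy parity with free biases | $m/(m-k)$ |
| Volume exponent, worst case | $m/(2(m-k))$ |

*Table 1: Exponent $e$ means that coming within $\varepsilon$ of a violation has volume about $\varepsilon^e$. Worst cases are over the classes of Definition 1.*

**Contributions.** In Section 4 we bound all conditional dependencies between $X$ and $Y$ from below by products with one factor per unconditioned blanket variable. In Section 5 we deduce the codimension and the worst-case exponent. We then determine both quantities for Gaussian MRFs on every graph, and prove the dimension-free bound together with a matching construction.

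## 2 Graphical Models and Witnesses

Let $\mathcal G$ be a graph on a set $V$ of $n$ variables. Fix $Y\in V$ and $X\in\mathrm{MB}_{\mathcal G}(Y)$, and write
$$V'=V\setminus\{X,Y\},\qquad B=\mathrm{MB}_{\mathcal G}(Y)\setminus X,\qquad m=|B|.$$
Put $\sigma=0$ if $X$ is adjacent to $Y$, and $\sigma=1$ if it is only a spouse. For a conditioning set $T\subseteq V'$ we always write $A=V'\setminus T$. The subsets of $B$ of size at most $k$ form $\mathcal P_{\le k}(B)$.

**Definition 1 (Model Classes).** In each class below, the parameter space $\Theta\subseteq\mathbb R^D$ is open and semialgebraic. Discrete variables take finitely many values, and at least two.

1. *Discrete MRFs.* Here $\mathbb P(v)\propto q_\omega(v)\prod_{u\in V}\lambda_u(v_u)$, and the biases $\lambda_u(\cdot)>0$ are free. The function $q_\omega>0$ factorises over $\mathcal G$ and is continuous and semialgebraic in $\omega$. This covers Ising models, full clique tables and fixed interactions.
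2. *Gaussian MRFs.* The parameters are the entries of a positive definite precision matrix $K$ supported on $\mathcal G$ and the diagonal.
3. *Discrete BNs.* The parameters are positive conditional probability tables.
4. *Gaussian BNs.* The parameters are edge weights $\beta_{uv}$ and noise precisions $\nu_v>0$.

**Definition 2 ($k$-Order Faithfulness; Lee et al., 2026).** $\mathcal G$ is $k$-order faithful to $\mathbb P$ if, whenever two variables are connected in $\mathcal G$ given $S$, some set $Z$ of at most $k$ other variables makes them dependent given $Z\cup S'$ for all $S'\subseteq S$.

The exact recovery theorem for kOMB also asks that members of the blanket have witnesses inside the blanket. We make this quantitative using conditional mutual information.

**Definition 3 (Margin).** Let $\delta(T)=\sqrt{2I(X;Y\mid T)}$. The margin of $X$ is
$$M_{k,l}=\max_{Z\in\mathcal P_{\le k}(B)}\ \min_{S\in\mathcal P_{\le l}(V')}\delta(Z\cup S).$$
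We write $M_k=M_{k,n-2}$, so that $M_k\le M_{k,l}$ for all $l$.

The in-blanket witness hypothesis of Lee et al. (2026, Theorem 3) says exactly that $M_{k,l}>0$ for every member $X$.

**Lemma 1 (Margins Suffice).** *Suppose that $M_{k,l}>0$ for every $X\in\mathrm{MB}_{\mathcal G}(Y)$. Then kOMB with exact tests returns a superset of $\mathrm{MB}_{\mathcal G}(Y)$, with equality if $l\ge m+1$.*

The proofs of all lemmas are in Appendix B.

Since $M_k\le\delta(V')$, no order helps when $X$ and $Y$ are independent given everything else. We therefore work on $\Theta^\circ=\{\delta(V')>0\}$, where $X$ belongs to the blanket of $Y$ in $\mathbb P$.

**Definition 4 (Violations).** The violation set is $F_k=\{\vartheta\in\Theta^\circ:M_k=0\}$. The volume exponent $e_k$ is the supremum of all $e$ such that, for every compact $\mathcal C\subset\Theta^\circ$,
$$\mathrm{vol}\{\vartheta\in\mathcal C:M_k\le\varepsilon\}=O(\varepsilon^e)\quad\text{as }\varepsilon\to0.$$

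## 3 k-Order Violations and Existing Bounds

Unfaithful parameters lie on hypersurfaces and so have measure zero (Meek, 1995; Spirtes et al., 2001); see Boeken et al. (2024) for wider model classes. Uhler et al. (2013) bound the volume of near-violations in Gaussian BNs by a sum over conditioning sets, with a non-explicit exponent. Lin et al. (2014) identify the exponent as a real log canonical threshold, which equals $1$ for smooth hypersurfaces. Klimova et al. (2015) treat discrete models.

These results concern unions of independence loci. A violation of order $k$ needs many independencies at once, so it concerns their intersections. Counting equations does not settle the matter, because one extra independence can force others (Drton et al., 2024). Weaker forms of faithfulness are studied by Marx et al. (2021) and Hourican et al. (2026), and Jahn et al. (2026) compare violation frequencies by simulation. We know of no earlier bound that improves with the order.

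**Example 1 (A Chain of Colliders).** In the graph
$$X\to C_0\leftarrow U_1\to C_1\leftarrow\cdots\leftarrow U_k\to C_k\leftarrow Y,$$
the endpoints are connected given $\{C_0,\dots,C_k\}$. Any $k$ variables omit a collider and hence separate the endpoints. Definition 2 therefore fails at every parameter, including the faithful ones. For this reason our results on BNs concern the margin, which by Lemma 1 is what kOMB needs.

**Example 2 (Noisy Parity).** Let $V=\{X,Y\}\cup B$ take values $\pm1$, and put $\chi=\prod_{u\in B}v_u$. Take the discrete MRF on the complete graph with $q=1+0.8\,xy\chi$. Set
$$\mu_u=\frac{\lambda_u(1)-\lambda_u(-1)}{\lambda_u(1)+\lambda_u(-1)},\qquad \mu_A=\prod_{u\in A}\mu_u.$$
Summing out $A$ replaces $\chi$ by $\pm\mu_A$. By Appendix A, $\delta(T)\asymp|\mu_A|$ on compact sets. Thus $M_k$ is comparable to the product of the $m-k$ largest $|\mu_u|$, and it vanishes exactly when at least $k+1$ of the $\mu_u$ vanish.

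**Example 3 (Double Parity).** Take instead $q=1+\chi(x+y)/3$. Given any value of $T$, the odds ratio of $X$ and $Y$ is $1-\tfrac49\mu_A^2$. The violation set is unchanged, but now $\delta(T)\asymp\mu_A^2$.

## 4 A Product Bound on Conditional Dependence

In these examples each blanket variable contributes a factor, and conditioning on the variable removes it. We now find the same structure, as a lower bound, in every model.

The idea is to let a blanket variable *own* parameters that become irrelevant once it is conditioned on. In discrete MRFs these are biases, whose power to expose parity is familiar from smoothed analysis (Kalai et al., 2009; Chandrasekaran and Klivans, 2025). In BNs they are mainly outgoing edges, which we cut as in the second rule of the do-calculus (Pearl, 2009).

**Definition 5 (Cascade).** A cascade on an open semialgebraic set $\Omega\subseteq\Theta^\circ$ consists of:

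- a set $Z_0\subseteq B$;
- smooth semialgebraic coordinates $(\phi,\theta_1,\dots,\theta_d)$ on $\Omega$, where each scalar $\theta_i$ has an owner $o(i)\in B\setminus Z_0$;
- semialgebraic functions $g_T^i(\phi,\theta_1,\dots,\theta_i)$, for $0\le i\le d$ and $Z_0\subseteq T\subseteq V'$.

These must satisfy the following conditions.

- **(C1)** $g_T^0$ is continuous and never zero.
- **(C2)** $g_T^i$ is a polynomial of degree at most $2$ in $\theta_i$ with constant term $g_T^{i-1}$. It equals $g_T^{i-1}$ if $o(i)\in T$.
- **(C3)** On each compact subset of $\Omega$, $\delta(T)\ge c|g_T^d|$ for some $c>0$.

**Lemma 2 (Product Bound).** *A cascade yields semialgebraic functions $\eta_u:\Omega\to[0,1]$, for $u\in B\setminus Z_0$, with the following properties.*

1. *On each compact subset of $\Omega$ there is $c>0$ with $\delta(T)\ge c\prod_{u\in B\setminus T}\eta_u$ for all $T\supseteq Z_0$.*
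2. *The set where at least $j$ of the $\eta_u$ vanish has codimension at least $j$.*
3. *$\prod_u\eta_u^{-s}$ is locally integrable for $0<s<1/2$.*

**Lemma 3 (Cascades Exist).** *In each class of Definition 1, $\Theta^\circ$ is a finite union of sets that carry cascades with $|Z_0|=\sigma$.*

## 5 The Rarity of k-Order Violations

The proofs for this section are in Appendices C and D.

### 5.1 Exact Violations

**Theorem 1 (Codimension).** *For every class of Definition 1, every graph and every $k\ge\sigma$,*
$$\operatorname{codim}F_k\ge k+1-\sigma.$$
*For every such $k$, equality is attained by discrete MRFs, by Gaussian MRFs, and by Gaussian BNs with either value of $\sigma$.*

A standard objection to measure-zero arguments is that regulated systems tune their own parameters towards cancellation (Andersen, 2013). Theorem 1 shows that each tuned degree of freedom costs at most one order.

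**Corollary 1 (Robustness to Tuning).** *Let $\psi:\mathbb R^j\to\mathbb R^D$ be continuously differentiable, with $j\le k-\sigma$. For almost every $\vartheta$, the entire family $\vartheta+\psi(\mathbb R^j)$ avoids $F_k$.*

For MRFs the codimension bound extends to all of Definition 2.

**Corollary 2 (The Full Assumption).** *In discrete and Gaussian MRFs, the parameters at which Definition 2 holds for some order but fails for order $k$ form a set of codimension at least $k+1$. In the Gaussian case it holds for some order whenever no edge has weight zero.*

### 5.2 Near-Violations

Codimension $k+1$ suggests a volume of order $\varepsilon^{k+1}$. The volume can be far larger.

**Theorem 2 (Worst-Case Exponent).** *For every class, every graph and $\sigma\le k<m$,*
$$e_k\ge\frac{m-\sigma}{2(m-k)}.$$
*Example 3 attains equality for all $k<m$. Example 2 has $e_k=m/(m-k)$.*

So when $m$ is much larger than $k$, parity gains almost nothing in the exponent. Gaussian models gain much more. We consider two cases:

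- In a Gaussian MRF, let $h_v=K_{Yv}$, and let $\Gamma$ be the covariance of $V\setminus Y$ given $Y$.
- In a Gaussian BN where $Y$ has no children, let $h_v=\beta_{vY}$, and let $\Gamma$ be the covariance of $V\setminus Y$.

**Assumption 1 (Random Weights at the Target).** The model is random. Almost surely, its precision matrix has spectrum in $[1/\kappa,\kappa]$, every $|h_v|\le\kappa$, and $|h_X|\ge\gamma>0$. For each $u\in B$, the conditional density of $h_u$ given $\Gamma$ and the other $h_v$, $v\in B\cup X$, is at most $\rho$.

**Theorem 3 (Dimension-Free Bound).** *Under Assumption 1, for $k<m$ and $0<\varepsilon<1$,*
$$\Pr(M_{k,l}\le\varepsilon)\le\Big(C\min\big\{n^l\varepsilon,\ \varepsilon^{1/2^l}\big\}\Big)^{k+1},$$
*where $C$ depends only on $m,l,\kappa,\gamma,\rho$.*

*Conversely, for all $k$ and $l$ there is a sequence of Gaussian MRFs satisfying Assumption 1, with $m=k+1$ and fixed $\kappa,\gamma,\rho$, along which $\Pr(M_{k,l}\le\varepsilon)\ge c\,\varepsilon^{(k+1)/2^l}$ for some fixed $c>0$ and some sequence $\varepsilon\to0$.*

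The upper bound requires no sparsity away from $Y$. Each additional order adds $2^{-l}$ to the dimension-free exponent, while each additional separator variable halves it. The quantity $2^l$ also governs greedy approximation by sums of $l$ unit fractions (Chen et al., 2025, Lemma 3.1), and our construction uses the same greedy mechanism.

For a fixed undirected graph the answer is complete. Call $u\in B$ an *entry* if some path from $X$ to $u$ has no interior vertex in $B\cup Y$.

**Theorem 4 (Gaussian MRFs).** *Suppose that there are $r$ entries. If $k<r$, then $\operatorname{codim}F_k=e_k=k+1$. If $k\ge r$, then $M_k$ is bounded away from zero on compact subsets of $\Theta^\circ$.*

## 6 Conclusion

Order $k$ withstands $k$ coincidences for a neighbour and $k-1$ for a spouse. Its protection against near-violations depends on the model, and is much stronger for Gaussian fields than for large parities. All our bounds assume that $X$ and $Y$ are dependent given the remaining variables. They do not address weak edges, which drive the lower bounds of Uhler et al. (2013) for trees.

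Two cases remain open. We have not shown that Theorem 1 is sharp for discrete BNs with unrestricted tables. For Gaussian BNs in which $Y$ has children, our only lower bound on $e_k$ is Theorem 2.

## References

- H. Andersen (2013). When to expect violations of causal faithfulness and why it matters. *Philosophy of Science* 80.
- J. Bochnak, M. Coste and M.-F. Roy (1998). *Real Algebraic Geometry*. Springer.
- P. Boeken, P. Forré and J. M. Mooij (2024). Are Bayesian networks typically faithful? arXiv:2410.16004.
- G. Chandrasekaran and A. Klivans (2025). Learning juntas under Markov random fields. arXiv:2506.00764.
- H. Chen, L. Jiang and Y. Wu (2025). Representations of rational numbers and Minkowski dimension. arXiv:2510.17112.
- M. Drton, L. Henckel, B. Hollering and P. Misra (2024). Faithlessness in Gaussian graphical models. arXiv:2404.05306.
- C. Hourican, K. Park and R. Quax (2026). Operationalising weaker faithfulness: recovery, ambiguity and computational limits. arXiv:2610.31724.
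- E. Jahn, V. Chandrasekaran, F. Eberhardt and L. Schulman (2026). Causal discovery with false positive error control. arXiv:2611.25376.
- A. T. Kalai, A. Samorodnitsky and S.-H. Teng (2009). Learning and smoothed analysis. *FOCS*.
- A. Klimova, C. Uhler and T. Rudas (2015). Faithfulness and learning hypergraphs from discrete distributions. arXiv:1404.6617.
- L. K. Lee, R. Krishnamoorthy and N. Piatkowski (2026). High-order Markov blanket discovery via a k-order relaxation of the faithfulness assumption. *UAI*; arXiv:2607.26357.
- S. Lin, C. Uhler, B. Sturmfels and P. Bühlmann (2014). Hypersurfaces and their singularities in partial correlation testing. *Foundations of Computational Mathematics* 14.
- A. Marx, A. Gretton and J. M. Mooij (2021). A weaker faithfulness assumption based on triple interactions. *UAI*.
- C. Meek (1995). Strong completeness and faithfulness in Bayesian networks. *UAI*.
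- J. Pearl (2009). *Causality*, 2nd edition. Cambridge University Press.
- P. Spirtes, C. Glymour and R. Scheines (2001). *Causation, Prediction, and Search*, 2nd edition. MIT Press.
- C. Uhler, G. Raskutti, P. Bühlmann and B. Yu (2013). Geometry of the faithfulness assumption in causal inference. *Annals of Statistics* 41.

## Appendix A: Standard Facts

**Dimension.** A semialgebraic set is a finite union of smooth manifolds. Its image under a semialgebraic map with finite fibres has the same dimension (Bochnak et al., 1998).

**Discrete dependence.** Fix values $x_0,x_1,y_0,y_1,t$, and let $P_{ab}=\mathbb P(X=x_a,Y=y_b,T=t)$. Then
$$\delta(T)\ge|P_{00}P_{11}-P_{01}P_{10}|.\tag{1}$$
Indeed, by Pinsker's inequality $\delta(T)$ bounds the $\ell_1$ distance to $\mathbb P(x\mid t)\mathbb P(y\mid t)\mathbb P(t)$. The determinant vanishes for that distribution and is $1$-Lipschitz in $\ell_1$ on $[0,1]^4$.

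Mutual information is also at most the $\chi^2$ divergence. Hence, for binary $X,Y$ and on compact sets of positive distributions, $\delta(T)$ is comparable to the largest deviation of a conditional odds ratio from $1$.

**Gaussian dependence.** The precision matrix of $(X,Y)$ given $T$ has off-diagonal entry
$$f_T=K_{XY}-K_{XA}K_{AA}^{-1}K_{AY}=\frac{\det K_{XA,YA}}{\det K_{AA}},$$
where $K_{XA,YA}$ has rows $X,A$ and columns $Y,A$. If its diagonal entries are $d_1,d_2$, then $\delta(T)^2=-\log(1-f_T^2/(d_1d_2))$. This lies between $f_T^2/(d_1d_2)$ and $f_T^2/(d_1d_2-f_T^2)$. Principal submatrices and Schur complements inherit spectral bounds. So if $K$ has spectrum in $[1/\kappa,\kappa]$, then
$$|f_T|/\kappa\le\delta(T)\le\kappa|f_T|.\tag{2}$$

## Appendix B: Proofs of the Lemmas

### Proof of Lemma 1

We use Theorems 1 and 2 of Lee et al. (2026). The grow phase stops at $S$ only if, for every $X\notin S\cup Y$ and every $Z$ of size at most $k$, some $S'\in\mathcal P_{\le l}(S)$ gives $X\perp Y\mid Z\cup S'$. The shrink phase deletes a variable $X\in S$ for as long as one satisfies the same condition with $Z,S'\subseteq S\setminus X$.

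A positive margin rules out both conditions, so every member is added and none is deleted. If $l\ge m+1$, every non-member satisfies the deletion condition with $S'=\mathrm{MB}_{\mathcal G}(Y)\setminus Z$, by weak union. ∎

### Proof of Lemma 2

Define
$$\xi_i=\min\Big(\{1\}\cup\big\{|g_T^i/g_T^{i-1}|:T\supseteq Z_0,\ g_T^{i-1}\ne0\big\}\Big),\qquad\eta_u=\prod_{i:\,o(i)=u}\xi_i.$$
Once the earlier coordinates are fixed, each ratio is a polynomial in $\theta_i$ of degree at most $2$ with constant term $1$.

*Part 1.* We always have $|g_T^i|\ge\xi_i|g_T^{i-1}|$, and $g_T^i=g_T^{i-1}$ when $o(i)\in T$. Hence $|g_T^d|\ge|g_T^0|\prod_{u\in B\setminus T}\eta_u$. Now apply (C1) and (C3).

*Part 2.* If $j$ of the $\eta_u$ vanish, then $\xi_i=0$ for all $i$ in some set $I$ of size $j$. Fix $I$ and all coordinates outside $I$. Taking $i\in I$ in increasing order, each $\theta_i$ must be a root of one of finitely many nonzero polynomials determined by the earlier coordinates. So the projection that forgets $(\theta_i)_{i\in I}$ has finite fibres on this set, whose dimension is therefore at most $D-j$.

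*Part 3.* For real $x$ and $R>0$,
$$\int_{-R}^R|1-x\theta|^{-2s}\,d\theta\le\frac{4R}{1-2s}.$$
For $|x|\le1/(2R)$ this holds because the integrand is at most $2$. Otherwise the integral is at most $(2R)^{2s}\int_{-R}^R|\theta|^{-2s}d\theta$.

Each ratio factors as $(1-z_1\theta_i)(1-z_2\theta_i)$ with $z_1,z_2\in\mathbb C$, and $|1-z\theta|\ge|1-\theta\operatorname{Re}z|$. By Cauchy–Schwarz, the same bound holds for the integral of its modulus to the power $-s$.

Extend $\xi_i$ by $1$ outside its domain. Summing over $T$ gives
$$\int_{-R}^R\xi_i^{-s}\,d\theta_i\le2R+2^n\frac{4R}{1-2s},$$
whatever the earlier coordinates are. Integrate $\prod_i\xi_i^{-s}$ over a box in the order $\theta_d,\dots,\theta_1,\phi$. The result is finite, and the change of coordinates has locally bounded Jacobian. ∎

### Proof of Lemma 3

We use the following observation repeatedly. Suppose that $g_T$ is a polynomial of degree at most $2$ in each of several coordinates, and does not involve those owned by members of $T$. Start with these coordinates at zero and restore them one at a time. The resulting functions satisfy (C2).

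In each case below we take $g_T^d=g_T$, and (C3) follows from (1) or (2).

In the two discrete classes, choose a configuration $v^*$ of $V'$ and values $x_0,x_1,y_0,y_1$. Let $\tau$ be the corresponding odds ratio of $X$ and $Y$ given $V'=v^*$. The finitely many sets $\Omega=\{\tau\ne1\}$ cover $\Theta^\circ$, and we work on one of them.

**Discrete MRFs.** Let $Z_0=\emptyset$, and let $u\in B$ own the biases $\lambda_u(s)$ with $s\ne v_u^*$. Let $Q_{ab}$ be the unnormalised weight of the event $\{X=x_a,Y=y_b,T=v_T^*\}$, and put
$$g_T=Q_{00}Q_{11}-Q_{01}Q_{10}.$$
Each $Q_{ab}$ is affine in each owned bias and does not involve those owned by $T$.

When all owned biases are zero, only configurations with $v_B=v_B^*$ contribute. The factors containing $Y$ then depend only on $(x,y)$. Hence $Q_{ab}=\Phi_{ab}H_a$, where $H_a>0$ and $\Phi$ does not depend on $T$. Taking $T=V'$ shows that $\Phi$ has odds ratio $\tau\ne1$. This gives (C1).

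**Gaussian MRFs.** Let $\Omega=\Theta^\circ$ and $Z_0=\emptyset$, and let $u\in B$ own $K_{Yu}$. The function $g_T=f_T$ is affine in these entries and involves only those with $u\in A$. Its constant term is $K_{XY}\ne0$.

**Common setup for BNs.** Let $J$ consist of the common children of $X$ and $Y$, together with the head of the edge between them if there is one. We choose an *anchor* $v_0\in J$.

- If $\sigma=0$, the anchor is that head and $Z_0=\emptyset$.
- If $\sigma=1$, the anchor is a common child and $Z_0=\{v_0\}$.

Put $B'=B\setminus Z_0$. For $T\supseteq Z_0$ we have $v_0\notin A$ and $A\cap B\subseteq B'$. The owned coordinates come in two stages, the first preceding the second.

**Gaussian BNs.** Let $L_u$ be the vector with entry $1$ at $u$, entry $-\beta_{uv}$ at each child $v$ of $u$, and zeros elsewhere. Then $K_{uu'}=\langle L_u,L_{u'}\rangle$ for the inner product with weights $\nu_v$. In particular,
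$$K_{XY}=\sum_{v\in J}\nu_vL_{Xv}L_{Yv}.$$

If $\sigma=0$, take $\Omega=\Theta^\circ$ and replace the weight of the edge between $X$ and $Y$ by the coordinate $K_{XY}$. If $\sigma=1$, take $\Omega=\Theta^\circ\cap\{\beta_{Xv_0}\ne0\}$ and replace $\beta_{Yv_0}$ by $K_{XY}$. These sets cover $\Theta^\circ$ as the anchor varies. In both cases $K_{XY}$ is affine in the replaced weight with nonzero slope, so the change of coordinates is valid.

In the first stage, each $c\in J\setminus v_0$ owns $\beta_{Yc}$. In the second, each $u\in B'$ owns its outgoing weights. Let $K^\circ$ be $K$ with the second stage set to zero, and put
$$g_T=\det K_{XA,YA}/\det K^\circ_{AA}.$$
This does not involve $L_u$ for $u\in T$. By the Cauchy–Binet formula, it has degree at most $2$ in each second-stage weight.

Now set the second stage to zero. Then $g_T$ is the inner product of $L_X$ with the component of $L_Y$ orthogonal to $\{L_u:u\in A\}$. For $u\in A\cap B$, the vector $L_u$ is the coordinate vector at $u$. For $u\in A\setminus B$, the supports of $L_u$ and $L_Y$ are disjoint, because $u$ lies outside the blanket. The orthogonal component is therefore $L_Y$ with its entries in $A$ set to zero. Thus
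$$g_T=K_{XY}-\sum_{c\in J\cap A}\nu_c\beta_{Xc}\beta_{Yc}.$$
The observation applies to this expression and the first stage. The constant term is $K_{XY}\ne0$.

**Discrete BNs.** The odds ratio factorises as $\tau=\prod_{v\in J}\tau_v$, where $\tau_v$ is the cross ratio of the table of $v$ at the four configurations $(x_a,y_b,v^*)$. Every other table omits $X$ or $Y$, and so cancels.

Call a row of a table *basic* if all its parents in $B'$ take their starred values. Resetting these parents sends every other row to a basic row. Parametrise each non-basic row by the differences between its free entries and those of that basic row. These differences form the second stage. Each is owned by a parent in $B'$ whose value in the row is not starred.

Each $\tau_v$ depends only on basic rows of the table of $v$. It has positive derivative in the entry used by $(x_1,y_1,v^*)$, when another entry of that row absorbs the normalisation. We may therefore replace this entry by $\theta_c=1/\tau_c-1$ for each $c\in J\setminus v_0$, and by $\tau$ for $v_0$. The $\theta_c$ form the first stage, and $c$ owns $\theta_c$.

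Let $P_{ab}=\mathbb P(x_a,y_b,v_T^*)$, and let $P^\circ_{ab}>0$ be its value with the second stage set to zero. Put
$$g_T=(P_{00}P_{11}-P_{01}P_{10})/(P^\circ_{01}P^\circ_{10}).$$
Each $P_{ab}$ is affine in each second-stage coordinate. It uses no row in which a parent in $T$ is not starred, so it involves no second-stage coordinate owned by $T$.

Setting the second stage to zero deletes all edges out of $B'$. Summing over $A\cap B$ then simply removes the tables of those variables. The remaining tables that contain $Y$ involve no variable of $A\setminus B$. The sum over $A\setminus B$ of the product of all the other tables does not depend on $y$, so it cancels from the odds ratio. Hence
$$g_T=\prod_{v\in J\setminus A}\tau_v-1=\tau\prod_{c\in J\cap A}(1+\theta_c)-1.$$
The observation applies to the first stage, and the constant term is $\tau-1\ne0$. ∎

## Appendix C: Codimension and the Worst-Case Exponent

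### Proof of Theorem 1

Work on one of the sets from Lemma 3. By Lemma 2(1), $\delta(T)>0$ for every $T$ containing $Z_0\cup\{u:\eta_u=0\}$. So on $F_k$ at least $k+1-\sigma$ of the $\eta_u$ vanish. Lemma 2(2) gives the bound.

Equality holds for discrete MRFs by Example 2, and for Gaussian MRFs by the construction in the proof of Theorem 4.

For Gaussian BNs, take paths $X\to u_i\to Y$ for $i=\sigma,\dots,k$. Add the edge $X\to Y$ if $\sigma=0$, and a collider $X\to u_0\leftarrow Y$ if $\sigma=1$. Then $B=\{u_0,\dots,u_k\}$, and $M_k=0$ whenever $f_{B\setminus u_i}=0$ for all $i$.

If $\sigma=1$, the equation for $i=0$ holds by d-separation. For $i\ge\sigma$ and $\beta_{u_iY}\ne0$,
$$f_{B\setminus u_i}=K_{XY}-K_{Xu_i}K_{u_iY}/K_{u_iu_i}$$
is a nonconstant affine function of $\beta_{Xu_i}$. It involves no other $\beta_{Xu_j}$ with $j\ge\sigma$, and $K_{XY}$ involves none of them. So where $K_{XY}\ne0$, these equations define a nonempty manifold of codimension $k+1-\sigma$. ∎

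### Proof of Corollary 1

The exceptional $\vartheta$ form the set $F_k-\psi(\mathbb R^j)$. This is a finite union of continuously differentiable images of manifolds of dimension at most $D-(k+1-\sigma)+j<D$. It therefore has measure zero. ∎

### Proof of Corollary 2

Let $X$ and $Y$ be any two variables connected given $S$. If Definition 2 holds for some order, then $\delta(T_0)>0$ for some $T_0\supseteq S$. There are finitely many choices of $X,Y,T_0$. So it suffices to prove the following on $\{\delta(T_0)>0\}$: off a set of codimension at least $k+1$, some $Z\in\mathcal P_{\le k}(T_0)$ has $\delta(T)>0$ whenever $Z\subseteq T\subseteq T_0$.

In the discrete case, the marginal on $\{X,Y\}\cup T_0$ is a model of class 1 on the complete graph, with the other biases absorbed into $\omega$. Theorem 1 applies.

In the Gaussian case, let $u\in T_0$ own $\theta_u=1/K_{uu}$. For $T\subseteq T_0$, put
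$$g_T=\det K_{XA,YA}\prod_{u\in T_0\setminus T}\theta_u.$$
This is affine in each $\theta_u$ and involves none owned by $T$. Its constant term is $\det K_{XA_0,YA_0}\ne0$, where $A_0=V'\setminus T_0$. This is a cascade with $Z_0=\emptyset$, owners in $T_0$ and conditioning sets inside $T_0$. The proofs of Lemma 2 and Theorem 1 apply unchanged.

Finally, suppose that no edge weight is zero. Let $A_0$ be the interior of a shortest path from $X$ to $Y$ avoiding $S$. The path is induced, so $\det K_{XA_0,YA_0}$ is, up to sign, the product of its weights. Thus $Z=V'\setminus A_0\supseteq S$ satisfies Definition 2 with order $n-2$. ∎

### Proof of Theorem 2

It suffices to consider a compact subset of one of the sets from Lemma 3. At each point, let $Z$ consist of $Z_0$ and the $k-\sigma$ variables with the smallest $\eta_u$. The geometric mean of the other $m-k$ values is at least that of all $m-\sigma$. By Lemma 2(1),
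$$M_k\ge c\Big(\prod_u\eta_u\Big)^{(m-k)/(m-\sigma)}.$$
Lemma 2(3) and Markov's inequality give $\mathrm{vol}\{M_k\le\varepsilon\}=O(\varepsilon^{s(m-\sigma)/(m-k)})$ for every $s<1/2$.

In Examples 2 and 3, $M_k$ is comparable to the product of the $m-k$ largest $|\mu_u|^p$, with $p=1$ and $p=2$ respectively. On compact sets, the event $\{M_k\le\varepsilon\}$ therefore contains the first of the following sets and is contained in the second:
$$\Big\{\max_u|\mu_u|\le c\,\varepsilon^{1/(p(m-k))}\Big\},\qquad\Big\{\prod_u|\mu_u|\le C\varepsilon^{m/(p(m-k))}\Big\}.$$
Near $\mu=0$, both have volume $\varepsilon^{m/(p(m-k))}$ up to constant and logarithmic factors. ∎

## Appendix D: Gaussian Bounds

### Proof of Theorem 3: upper bound

We may assume that $\varepsilon$ is below a threshold depending on $m,l,\kappa,\gamma$, since enlarging $C$ covers the other values.

Let $\Gamma^T=\Gamma-\Gamma_{\cdot T}\Gamma_{TT}^{-1}\Gamma_{T\cdot}$ denote $\Gamma$ conditioned on $T$. Its rows in $T$ vanish, and the remaining block has spectrum in $[1/\kappa,\kappa]$. Put
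$$c_T=\sum_{v\in B\cup X}h_v\Gamma^T_{vX}.$$
In the MRF case $\Gamma^T_{AX}=-K_{AA}^{-1}K_{AX}\Gamma^T_{XX}$, so $c_T=\Gamma^T_{XX}f_T$. In the BN case $c_T=\operatorname{Cov}(X,Y\mid T)$. In both cases, $\delta(T)\le\varepsilon$ implies $|c_T|\le\varepsilon':=\kappa^2\varepsilon$.

*Step 1: reduction to one weight.* We have $|h_X\Gamma^T_{XX}|\ge\gamma/\kappa$, and we may assume $\varepsilon'\le\gamma/(2\kappa)$. So $|c_T|\le\varepsilon'$ forces
$$|\Gamma^T_{uX}|\ge\alpha:=\gamma/(2m\kappa^2)\quad\text{for some }u\in B\setminus T.$$
Say that $T$ is *small at $u$* if $|c_T|\le\varepsilon'$ and $|\Gamma^T_{uX}|\ge\alpha$. Let $E(Z,u)$ be the event that $Z\cup S$ is small at $u$ for some $S\in\mathcal P_{\le l}(V')$. This event does not depend on $h_z$ for $z\in Z$.

If $M_{k,l}\le\varepsilon$, we can successively choose distinct $u_0,\dots,u_k\in B$ such that every event $E_i=E(\{u_0,\dots,u_{i-1}\},u_i)$ holds.

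Suppose that each $E(Z,u)$ has conditional probability at most $p$, given $\Gamma$ and the weights other than $h_u$. Fix the sequence $u_0,\dots,u_k$. The events $E_1,\dots,E_k$ do not depend on $h_{u_0}$, so
$$\Pr(E_0\cap\dots\cap E_k)\le p\Pr(E_1\cap\dots\cap E_k).$$
Iterating and summing over sequences gives $\Pr(M_{k,l}\le\varepsilon)\le(mp)^{k+1}$.

*Step 2: bounding $p$.* Fix $u$, $\Gamma$ and the other weights. Let $U_j(T)$ be the set of $h_u\in[-\kappa,\kappa]$ for which $T\cup S$ is small at $u$ for some $S\in\mathcal P_{\le j}(V'\setminus T)$. Let $p_j$ be the largest Lebesgue measure of $U_j(T)$ over all $T$. The conditional probability is at most $\rho\,p_l$.

Clearly $p_0\le2\varepsilon'/\alpha$ and $p_l\le n^lp_0$. This gives the first term of the minimum.

For the second term, let $1\le j\le l$ and $0<\zeta\le\alpha/(2\kappa l)$. Call $w\in V'\setminus T$ *heavy* if $\sum_{v\in B\cup X}(\Gamma^T_{vw})^2>\zeta$. The rows of $\Gamma^T$ have norm at most $\kappa$, so at most $(m+1)\kappa^2/\zeta$ variables are heavy.

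Let $h_u\in U_j(T)$, with corresponding set $S$. If $S$ contains a heavy $w$, then $h_u\in U_{j-1}(T\cup w)$. Otherwise, for every $v\in B\cup X$,
$$|\Gamma^{T\cup S}_{vX}-\Gamma^T_{vX}|=|\Gamma^T_{vS}(\Gamma^T_{SS})^{-1}\Gamma^T_{SX}|\le\kappa l\zeta.$$
Hence $|\Gamma^T_{uX}|\ge\alpha/2$ and $|c_T|\le\varepsilon'+(m+1)\kappa^2l\zeta$. This confines $h_u$ to one interval that does not depend on $S$. Therefore
$$p_j\le\frac{(m+1)\kappa^2}{\zeta}\,p_{j-1}+\frac4\alpha\big(\varepsilon'+(m+1)\kappa^2l\zeta\big).$$
Take $\zeta=\varepsilon^{1/2^j}$. By induction $p_{j-1}=O(\zeta^2)$, and so $p_j=O(\zeta)$. Thus $p_l=O(\varepsilon^{1/2^l})$, with constants independent of $n$. ∎

### Proof of Theorem 3: lower bound

*Step 1: the core.* Let $m=k+1$. Give the ordered variables $X,u_1,\dots,u_m,Y$ the tridiagonal covariance with diagonal $1$ and neighbouring entries $1/3$. Let $K^0$ be its inverse. The cofactor formula gives $K^0_{XY}\ne0$.

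Write $f_Z(K)$ for $f_Z$ computed from a precision matrix $K$ on this core. Removing any $u_i$ splits the covariance into blocks that separate $X$ from $Y$. Hence $f_Z(K^0)=0$ for every $Z\in\mathcal P_{\le k}(B)$.

Fix such a $Z$, and let $A=B\setminus Z$. Put $a=(K^0_{AA})^{-1}K^0_{AX}$ and $b=(K^0_{AA})^{-1}K^0_{AY}$. We have $b\ne0$, since $f_Z(K^0)\ne K^0_{XY}$. For a vector $z$ supported on $X\cup A$,
$$\frac{d}{ds}f_Z(K^0+szz^\top)\Big|_{s=0}=-(z_X-a\cdot z_A)(b\cdot z_A).$$
So there are two such vectors, $z^{Z,+}$ and $z^{Z,-}$, with derivatives $+1$ and $-1$.

Let the core have precision $K'$, obtained from $K^0$ by drawing the entries $K'_{Yu}$, $u\in B$, independently and uniformly from small fixed intervals around $K^0_{Yu}$.

*Step 2: auxiliary variables.* Fix a large integer $N$ and put $N_j=N^{2^{j-1}}$. For every vector $z=z^{Z,\pm}$, every $1\le j\le l$ and every $1\le i<N_j$, add a variable
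$$W=\sqrt{s_W}\;z\cdot(\text{core})+\text{independent standard normal noise},\qquad s_W=i/N_{j+1}.$$
No $W$ is adjacent to $Y$ in the resulting MRF, because $z_Y=0$.

For each $z$ and $j$, the $s_W$ sum to less than $1/2$. The linear map from the core to the means of the $W$ therefore has norm bounded independently of $N$, and so the joint precision matrix and its inverse have bounded norm. The matrix $\Gamma$ is deterministic. Thus Assumption 1 holds with constants independent of $N$.

Conditioning on a set $S$ of auxiliary variables that share the vector $z$ changes the precision of the core to $K'+szz^\top$, where $s=\sum_{W\in S}s_W$.

*Step 3: tuning.* Take a small constant $c_1>0$. With probability at least a constant times $N^{-(k+1)}$, we have $|K'_{Yu}-K^0_{Yu}|\le c_1/N$ for all $u\in B$. On this event, $|f_Z(K')|\le1/(4N)$ for every $Z\in\mathcal P_{\le k}(B)$.

For large $N$, the derivative of $s\mapsto f_Z(K'+szz^\top)$ on $[0,1/N]$ lies in $[1/2,2]$ for $z=z^{Z,+}$, and in $[-2,-1/2]$ for $z=z^{Z,-}$. One of the two functions therefore has a root $s^*\in[0,1/(2N)]$.

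Approximate $s^*$ greedily from below. A remainder in $[0,1/N_j)$ is reduced to one in $[0,1/N_{j+1})$ by subtracting some $i/N_{j+1}$ with $0\le i<N_j$. So at most $l$ auxiliary variables bring $s$ within $N^{-2^l}$ of $s^*$.

By (2), every $Z$ has a set $S$ of size at most $l$ with $\delta(Z\cup S)\le\varepsilon:=2\kappa N^{-2^l}$. Since $N^{-(k+1)}$ is a constant multiple of $\varepsilon^{(k+1)/2^l}$, the claim follows. ∎

### Proof of Theorem 4

Suppose that $k\ge r$, and let $T$ contain all the entries. No path from $X$ through $A$ reaches $A\cap B$, because its first vertex in $B$ would be an entry. Hence $f_T=K_{XY}$, and (2) gives the claim.

Now let $k<r$. The bound in Theorem 1 gives $\operatorname{codim}F_k\ge k+1$. Every compact subset of $\Theta^\circ$ is covered by finitely many closed boxes in $\Theta^\circ$, and the uniform law on such a box satisfies Assumption 1. Theorem 3 with $l=n-2$ then gives $e_k\ge k+1$.

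For the reverse inequalities, choose entries $u_0,\dots,u_k$, and put $T_i=B\setminus u_i$ and $A_i=V'\setminus T_i$. Every $Z\in\mathcal P_{\le k}(B)$ lies in some $T_i$, so $M_k\le\max_i\delta(T_i)$. Moreover,
$$f_{T_i}=K_{XY}-a_iK_{Yu_i},\qquad a_i=\big(K_{XA_i}K_{A_iA_i}^{-1}\big)_{u_i}.$$

On $V\setminus Y$, take $K$ to be the identity minus a small positive multiple of the adjacency matrix. Since $u_i$ is an entry, the Neumann series shows that $a_i<0$. Set $K_{XY}=1$ and $K_{Yu_i}=1/a_i$, choose the other weights at $Y$ arbitrarily, and take $K_{YY}$ large enough for positive definiteness.

All the $f_{T_i}$ vanish at this point, and nearby they can replace the $K_{Yu_i}$ as coordinates. So $F_k$ contains a manifold of codimension $k+1$. By (2), the set $\{M_k\le\varepsilon\}$ has volume at least a constant times $\varepsilon^{k+1}$ near the point. ∎
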